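# Game Trees, Composed Problems and Quantum Channel Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buchholz, Kübler and Schölkopf proved that superposition queries do not help to identify the best arm of a bandit when every oracle call draws fresh classical rewards. We prove a classical simulation theorem for this oracle, for independent Bernoulli rewards whose means $\frac12\pm\Delta$ are bounded away from $0$ and $1$. Suppose that the inner functions of a composed problem on $N$ bits have threshold degree at least a suitable multiple of $\log N$. Then every quantum algorithm for the problem yields a classical decision tree for the outer function. The outer function is arbitrary, and the algorithm may have perfect gates and memory.

It follows that the worst-case evaluation of a game tree with $N$ bandit leaves admits no polynomial quantum speedup in each of three cases: the branching depends only on the level; the branching lies between two and a constant and all leaves have equal depth; or the depth is $o(\log N)$. The complete binary tree needs $\tilde\Theta(N^{0.753\ldots}/\Delta^2)$ calls, although $\tilde O(\sqrt N/\Delta^2)$ suffice if each reward vector can be used twice. The lower bounds carry over to oracles that dephase the query index at a constant rate. Some structural hypothesis is needed, because a known total function keeps a nearly quadratic speedup.

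## 1 Introduction

Quantum query algorithms usually assume a unitary oracle. Under this assumption Grover's speedup extends from search to all game trees. An AND–OR tree with $N$ leaves can be evaluated with $O(\sqrt N)$ queries [11, 12], while randomized algorithms need $\Theta(N^{0.753\ldots})$ for the complete binary tree [13, 14].

In planning and reinforcement learning, the leaves of a game tree are often assessed through random experiments. Each leaf is then a bandit arm, and best arm identification corresponds to depth one [16]. For that problem, coherent access to the randomness gives a quadratic speedup [17]. Buchholz, Kübler and Schölkopf [1] showed that the speedup disappears when the rewards are redrawn classically in each call, extending the faulty search theorem of Regev and Schiff [2]. They expected general impossibility results to be difficult, and asked how far the polynomial and adversary methods extend to non-unitary oracles.

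Later work has mostly used the related dephasing oracle, with lower bounds for search [3] and collision finding [4]. Agarwal, Rao and Song [5] proved a lower bound for all Boolean functions in terms of fractional block sensitivity. For a uniform game tree of even depth this quantity is $\sqrt N$, so it does not show that noise has any cost. They asked for the complexity of two-level trees, and for a general noise-tolerant simulation like the polynomial one known for the oracle of Regev and Schiff [7]. Ambainis, Gilyén and Kokainis [6] treat two-level trees by way of a noisy oracle, and we claim no priority for depth two at constant gap. For noise acting independently on each qubit, there are both particular problems that lose an exponential speedup [9, 10] and a threshold theorem [8].

Here we give a general impossibility result. In a composed problem $f(g_1,\ldots,g_n)$, the oracle of [1] removes any quantum speedup for $f$ once the $g_i$ have sufficiently large logarithmic threshold degree. The proof turns the quantum algorithm into a classical one. It therefore transfers every classical lower bound for $f$, however that bound was proved. This determines the complexity of large classes of game trees up to logarithmic factors, including the dependence on the gap. To our knowledge, no lower bound above $\sqrt N$ was known for the binary tree at constant noise.

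Section 2 gives the setting and the results. Section 3 presents three lemmas and deduces the main theorem from them. The remaining proofs are in the appendices.

## 2 Setting and Main Results

For a possibly partial Boolean function $F$ on $N$ bits, $R(F)$ and $Q(F)$ denote the randomized and quantum query complexities with noiseless queries and error $1/3$. We write $\log$ for the binary logarithm, and a tilde hides powers of $\log N$.

### 2.1 Classical game trees

A game tree is a rooted tree whose levels alternate between maximum and minimum. Each leaf $a$ is an arm with $\mathrm{Ber}(p_a)$ rewards, and the value of the tree is the minimax value of the means. With bits at the leaves, the tree computes an AND–OR function $F$. It is *spherically symmetric* if nodes on the same level have the same number of children. This number may vary arbitrarily between levels and may equal one.

**Theorem 1 ([13, 14, 15]).** *The complete binary tree has $R(F)=\Theta(N^{\omega})$, where $\omega=\log\frac{1+\sqrt{33}}4=0.753\ldots$. Every AND–OR tree of depth $d$ has $R(F)\ge N/2^{O(d)}$.*

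Fix $0<\Delta<1/2$. We encode $x\in\{0,1\}^N$ by giving arm $a$ the mean $\frac12-\Delta$ if $x_a=0$ and $\frac12+\Delta$ if $x_a=1$. By majority voting, a classical algorithm computes any function $F$ of $N\ge2$ bits with

$$O\big(R(F)\,\Delta^{-2}\log N\big)\tag{1}$$

pulls.

For arbitrary means, the value of a game tree can be estimated to error less than $\Delta$ with an extra factor $O(\log^2(1/\Delta))$. To do so, assign each leaf the average of $O(\Delta^{-2}\log N)$ pulls, drawn when first needed, and find the value of this empirical tree by binary search. Each comparison is one evaluation of $F$. Conversely, such an estimate reveals $F(x)$ on the encoded instances, so our lower bounds also apply to value estimation.

### 2.2 Quantum oracles

For $X\in\{0,1\}^N$ let $O_X|a\rangle|c\rangle=|a\rangle|c\oplus X_a\rangle$. The *one-time oracle* of [1] is the channel

$$\mathcal E_x(\rho)=\mathbb E\big[O_X\rho O_X^\dagger\big],$$

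where the $X_a$ are independent rewards with the means encoding $x$, drawn anew in each call. All other operations are noiseless, and the workspace is unrestricted. Let $Q_\Delta(F)$ be the least number of calls with which $F(x)$ can be computed with error at most $1/3$ for every $x$ in its domain. The bound (1) is an upper bound on $Q_\Delta(F)$. Throughout,

$$\lambda=2\Delta,\qquad \gamma=1-\lambda^2 .$$

If the means lie in $[\eta,1-\eta]$, then $\gamma\ge4\eta(1-\eta)$.

### 2.3 Main results

#### Composed problems

The *threshold degree* $\deg_\pm(g)$ is the least degree of a real polynomial that is positive on $g^{-1}(1)$ and negative on $g^{-1}(0)$. The next definition also measures how well the relevant variables can be concealed among others.

**Definition 1.** Let $k\ge1$ be an integer and let $m\ge1$. A possibly partial function $g$ is *$(k,m)$-hiding* if there are a fixed string $u$ and a random set $S$ of coordinates with the following properties.

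1. Each coordinate lies in $S$ with probability at most $1/m$.
2. For every possible $S$, fixing the coordinates outside $S$ according to $u$ leaves a function of threshold degree greater than $2k$.

Every $g$ with $\deg_\pm(g)>2k$ is $(k,1)$-hiding. An example is the parity of $2k+1$ bits.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds. Let $f$ be a non-constant, possibly partial Boolean function on $n$ bits. Let $g_1,\ldots,g_n$ be $(k,m)$-hiding functions on disjoint blocks of at most $M$ bits. If $\gamma k\ge10\ln(2MR(f))$, then*

$$Q_\Delta\big(f(g_1,\ldots,g_n)\big)\ \ge\ c\,\frac{(k+\gamma m)\,R(f)}{\Delta^2}.$$

The bound rules out three speedups simultaneously. It contains $R(f)$ in place of $Q(f)$, the classical search cost $m$ in place of $\sqrt m$, and $\Delta^{-2}$ in place of $\Delta^{-1}$. For parity blocks it matches (1) up to the logarithm.

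#### Game trees

**Theorem 3.** *Fix $\eta>0$ and let $\Delta\le\frac12-\eta$. Let $F$ be an AND–OR tree with $N\ge2$ leaves and depth $d$. The implied constants below depend only on $\eta$ and, in (b), on $b$.*

*(a) If the tree is spherically symmetric, then*
$$Q_\Delta(F)=\Omega\!\left(\frac{R(F)}{\Delta^2\log^8N}\right).$$

*(b) If all leaves have the same depth and every inner node has between $2$ and $b$ children, then*
$$Q_\Delta(F)=\Omega\!\left(\frac{R(F)}{\Delta^2(\log N)^{2\log b}}\right).$$

*(c) For a tree of any shape,*
$$Q_\Delta(F)=\Omega\!\left(\frac{N}{\Delta^2\,2^{O(d)}\binom{\lfloor\log N\rfloor+d}{d}\log^8N}\right).$$
*In particular, $Q_\Delta(F)\ge N^{1-o(1)}/\Delta^2$ if $d=o(\log N)$.*

Parts (a) and (b) match (1) up to logarithmic factors, and so does (c) at constant depth. The method also applies to other gates, without requiring the value of $R(F)$.

**Corollary 1.** *Fix $\eta>0$ and a total Boolean function $h$ such that some iterate of $h$ has threshold degree at least two, for example the majority of three bits. For $\Delta\le\frac12-\eta$, the $d$-fold iterate satisfies $Q_\Delta(h^{\circ d})=\tilde\Theta(R(h^{\circ d})/\Delta^2)$.*

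### 2.4 Comparison of settings

Besides the one-time oracle, [1] considers coherent access to the randomness and reusable reward vectors. Table 1 compares these settings for the complete binary tree.

| Oracle | Number of calls |
|---|---|
| Classical | $\tilde\Theta(N^{\omega}/\Delta^2)$ |
| Coherent randomness | $\tilde O(\sqrt N/\Delta)$ |
| Each reward vector used twice | $\tilde O(\sqrt N/\Delta^2)$ |
| One-time | $\tilde\Theta(N^{\omega}/\Delta^2)$ |

*Table 1. The second row combines [12] with amplitude estimation, and the third combines [12] with Appendix E. The last row follows from Theorem 3.*

For promise problems, the second use of a reward vector can save exponentially many calls.

**Corollary 2.** *Fix $\Delta$ and $\varepsilon>0$. For infinitely many $N$ there is a partial function on $N$ bits with $Q(F)=O(\log N)$ and $Q_\Delta(F)=\Omega(N^{1-\varepsilon})$. It can be computed with $O(\log N\log\log N)$ calls if each reward vector may be used twice.*

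The *dephasing oracle* of rate $p$ applies $O_x$ and, with probability $p$, also measures the index register [3, 5].

**Proposition 1.** *Let $0<p\le1/2$ and define $\Delta$ by $(2\Delta)^4=1-p$, so that $p/2\le\gamma\le p$. Up to a constant factor, all the above lower bounds on $Q_\Delta$ hold for dephasing oracles of rate at least $p$. This remains true if the algorithm is told when dephasing occurs.*

With Corollary 2, this excludes a general simulation with overhead polynomial in $Q(F)$, as asked for in [5].

Finally, the absence of speedups does not extend to all total functions. The next statement uses the function and the classical lower bound of [26].

**Proposition 2.** *Fix $\Delta$ and $\varepsilon>0$. There are total functions of arbitrarily large complexity with $R(F)\ge Q_\Delta(F)^{2-\varepsilon}$, and others with $Q_\Delta(F)\ge Q(F)^{4-\varepsilon}$.*

## 3 Proof techniques and overview

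The random rewards act like an observer who occasionally reports which arm was queried. An algorithm whose state depends on the value of $g_i$ must have built up a polynomial of high degree in block $i$. This is very unlikely to happen without many reports from that block. A classical simulator can therefore postpone reading the value of $g_i$ until those reports have occurred.

We build on several earlier ideas. Records of dephased queries appear in [3, 4], and keeping a random input in superposition is familiar from [23]. Belovs [21] builds adversary bounds from the degree filtration of two indistinguishable distributions. Exponential weights on such levels come from the multiplicative adversary method [22]. Postponed queries are standard in classical composition theorems [24]. The new step is a weight that balances degree against reports in each block, and thereby turns these tools into a simulation.

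### 3.1 Reports and change of measure

Define the mutually orthogonal projections

$$P_0=\mathrm{Id}\otimes|+\rangle\langle+|,\qquad P_a=|a\rangle\langle a|\otimes|-\rangle\langle-|\quad(1\le a\le N),$$

and put $P_S=\sum_{a\in S}P_a$. We have $O_X=P_0+\sum_{a\ge1}(-1)^{X_a}P_a$ and $\mathbb E(-1)^{X_a}=\lambda(-1)^{x_a}$. Independence of the rewards gives

$$\mathcal E_x(\rho)=G_x\rho G_x+\gamma\sum_{a\ge1}P_a\rho P_a,\qquad G_x=P_0+\lambda\sum_{a\ge1}(-1)^{x_a}P_a .\tag{2}$$

Thus $\mathcal E_x$ is implemented by the isometry

$$V_x=G_x\otimes|0\rangle+\sqrt\gamma\sum_{a\ge1}P_a\otimes|a\rangle .\tag{3}$$

We call the last register a *record*, and a value $a\ne0$ a *report* of arm $a$.

A *reporting algorithm* alternates calls of $V_x$, each creating a new record, with unitaries on its own registers. These unitaries may be controlled by the records in the standard basis. At the end, the records and the output are measured. Every algorithm using $\mathcal E_x$ is of this form, and we prove all lower bounds for reporting algorithms.

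Let $L_S$ count the reports of arms in $S$, both as a random variable and as a diagonal operator. If $\psi_t$ is the state just before call $t$, then

$$\mathbb E L_S=\gamma\sum_{t=1}^T\|P_S\psi_t\|^2\le\gamma T.\tag{4}$$

**Lemma 1.** *Put $\alpha=54\lambda^2/\gamma^2$. If $x$ and $x'$ agree outside $S$, then the final states of any reporting algorithm satisfy*
$$\|\psi^x-\psi^{x'}\|^2\le\alpha\,\mathbb E_xL_S .$$

The lemma recovers the search bound of [1] for equal gaps. Suppose that $F$ restricts to the AND or OR of $n\ge1$ literals, and take $x$ at which all $n$ are sensitive. By (4), one of these arms has at most $\gamma T/n$ expected reports. Flipping it must move the final state by at least $1/3$. Hence

$$T\ge\frac{\gamma n}{486\lambda^2}.\tag{5}$$

### 3.2 Classical simulation

By the separating hyperplane theorem, $\deg_\pm(g)>j$ holds exactly when there are distributions on $g^{-1}(0)$ and $g^{-1}(1)$ whose moments agree up to degree $j$ (see [20]).

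In the setting of Theorem 2, let $B_i$ be block $i$. Draw sets $S_i\subseteq B_i$ independently according to Definition 1, and call their arms *live*. For each $S_i$ choose distributions $\nu_{i,0},\nu_{i,1}$ on its bits which give $g_i$ the values $0$ and $1$ and have equal moments up to degree $2k$.

Given $z\in\{0,1\}^n$, the *true run* draws the live bits of each block independently from $\nu_{i,z_i}$, gives all other bits their fixed values, and runs the algorithm. We call block $i$ *open* once

$$L_{S_i}\ge\ell,\qquad \ell=\frac{\gamma k}{10\lambda^2}.$$

**Lemma 2.** *Fix the live sets and a reporting algorithm with $T$ calls. There is a randomized classical algorithm that generates records one at a time and then an output, and reads $z_i$ only when its records open block $i$. For every $z$, the joint law of its records and output is within total variation distance*
$$\sqrt{8\lambda^2T\,e^{-\gamma k/10}}$$
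*of their law in the true run.*

### 3.3 Counting open blocks

Opening a block takes $\ell$ reports. It also requires finding live arms, whose positions the algorithm does not know.

**Lemma 3.** *For every $z$, the expected number of open blocks at the end of the true run, averaged over the live sets, is at most $1306\,\lambda^2T/(k+\gamma m)$.*

*Proof of Theorem 2.* After a constant number of repetitions we may assume that the algorithm has error at most $1/10$. Write $R=R(f)$, and suppose that its number of calls satisfies

$$\lambda^2T\le2^{-14}(k+\gamma m)R .$$

Definition 1 implies $2k<\mathbb E|S_i|\le M/m$, so $k+\gamma m\le2M$. By the hypothesis on $k$, the distance in Lemma 2 is at most $2^{-11/2}<1/10$. By Lemma 3 and Markov's inequality, the true run opens $R$ or more blocks with probability less than $1/10$.

A classical algorithm for $f$ now samples the live sets and runs the simulator, giving up instead of making an $R$-th query. For every $z$ in the domain of $f$, it fails with probability at most $3/10$. It makes at most $R-1$ queries, which is a contradiction. ∎

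None of the three lemmas is affected by additional arms with fixed bits. A lower bound proved in this way for a restriction of $F$ therefore also holds for $F$.

## 4 Discussion

The loss of the speedup in [1] is an instance of a general effect. With fresh classical rewards, a subproblem of sufficiently large threshold degree cannot usefully be solved in superposition, and the computation above it becomes classical. Perfect quantum memory does not prevent this. Using each reward vector twice does, because the rewards can then be uncomputed.

We have not proved that speedups are absent for every game tree. Theorem 3 does not determine the complexity of general irregular trees of depth $\Omega(\log N)$, where leaves close to the root may belong to no hiding block. Our bounds also concern the worst case for a common gap $\Delta$. Instance-dependent bounds for trees, in the spirit of those in [1], remain open.

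## A Proof of Lemma 1

As in [2], we compare one run with a subnormalized version of the other. At any time let $\chi$ and $\xi$ be the states on inputs $x$ and $x'$, and put $\zeta=\gamma^{L_S}\xi$. We track

$$\Phi=\|\zeta-\chi\|^2+\tfrac12\big(1-\|\zeta\|^2\big).$$

Initially $\Phi=0$. The unitaries of the algorithm commute with $L_S$, so they preserve $\Phi$.

A call maps $\zeta$ to $\widehat V\zeta$, where $\widehat V$ is $V_{x'}$ with the terms reporting an arm of $S$ multiplied by $\gamma$. With $\kappa=\gamma(1-\gamma^2)\ge\gamma\lambda^2$, equation (3) gives

$$\widehat V^\dagger\widehat V=\mathrm{Id}-\kappa P_S,\qquad \mathrm{Id}-V_x^\dagger\widehat V=\sum_{a\in S}\big(1-\gamma^2-(-1)^{x_a+x'_a}\lambda^2\big)P_a .$$

The coefficients in the last sum have absolute value at most $3\lambda^2$. The change of $\Phi$ in one call is therefore

$$
\begin{aligned}
-\tfrac\kappa2\|P_S\zeta\|^2+2\,\mathrm{Re}\langle\chi,(\mathrm{Id}-V_x^\dagger\widehat V)\zeta\rangle
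&\le-\tfrac\kappa2\|P_S\zeta\|^2+6\lambda^2\|P_S\zeta\|\,\|P_S\chi\|\\
&\le\frac{18\lambda^2}{\gamma}\|P_S\chi\|^2 .
\end{aligned}
$$

By (4), the final value satisfies $\Phi\le18\lambda^2\gamma^{-2}\,\mathbb E_xL_S$. Since $(1-y)^2\le1-y^2$ on $[0,1]$, we have $\|\xi-\zeta\|^2\le1-\|\zeta\|^2$. The triangle and Cauchy–Schwarz inequalities now give

$$\|\xi-\chi\|^2\le3\Big(\|\zeta-\chi\|^2+\tfrac12\|\xi-\zeta\|^2\Big)\le3\Phi\le\alpha\,\mathbb E_xL_S.\qquad∎$$

## B Proof of Lemma 2

**The degree of a block.** Fix a block and omit its index. On $\mathcal H=\mathbb C^{\{0,1\}^S}$ define

$$Z_a|y\rangle=(-1)^{y_a}|y\rangle,\qquad Z_J=\prod_{a\in J}Z_a,\qquad|\nu_b\rangle=\sum_y\sqrt{\nu_b(y)}\,|y\rangle .$$

The moments of $\nu_0$ and $\nu_1$ agree up to degree $2k$. Hence the families $(Z_J|\nu_0\rangle)_{|J|\le k}$ and $(Z_J|\nu_1\rangle)_{|J|\le k}$ have the same Gram matrix. Choose a unitary $W$ on $\mathcal H$ with $WZ_J|\nu_0\rangle=Z_J|\nu_1\rangle$ for $|J|\le k$, and put

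$$Z_a^0=Z_a,\qquad Z_a^1=W^\dagger Z_aW .$$

Both operators are self-adjoint unitaries. For $|J|\le k-1$, both send $Z_J|\nu_0\rangle$ to $Z_{J\triangle\{a\}}|\nu_0\rangle$.

Let $\Pi_0=\mathrm{Id}$. For $1\le j\le k$ let $\Pi_j$ project onto the orthogonal complement of $\mathrm{span}\{Z_J|\nu_0\rangle:|J|<j\}$. These projections decrease in $j$, and we call $D=\Pi_1+\cdots+\Pi_k$ the degree operator.

For $1\le j\le k$ and $b\in\{0,1\}$ we have $\Pi_jZ_a^b=\Pi_jZ_a^b\Pi_{j-1}$, and hence $Z_a^b\Pi_jZ_a^b\le\Pi_{j-1}$. For $r\ge1$, the expansion $r^D=\mathrm{Id}+\sum_{j=1}^k(r^j-r^{j-1})\Pi_j$ then gives

$$Z_a^b\,r^D\,Z_a^b\le r\cdot r^D.\tag{6}$$

The self-adjoint operator $Z_a^1-Z_a^0$ vanishes on the kernel of $\Pi_k$. Moreover,
$$Z_a^1Z_a^0-\mathrm{Id}=Z_a^1(Z_a^0-Z_a^1)=(Z_a^1-Z_a^0)Z_a^0 .$$
It follows that

$$Z_a^1Z_a^0-\mathrm{Id}=\Pi_k\,(Z_a^1Z_a^0-\mathrm{Id})\,\Pi_k .\tag{7}$$

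**Two processes.** For each block attach a register $\mathcal H_i$ in the state $|\nu_{i,0}\rangle$. We run the algorithm with two modifications of (3). In both, arms that are not live keep their fixed signs.

- The isometry $V$ replaces $(-1)^{x_a}$ by $Z_a^{z_i}$ for $a\in S_i$.
- The isometry $\widetilde V$ uses $Z_a^{z_i}$ if the earlier records have opened block $i$, and $Z_a^0$ otherwise.

Conjugating the first process by $\bigotimes_iW_i^{z_i}$ turns the initial vectors into $|\nu_{i,z_i}\rangle$ and the operators into the diagonal $Z_a$. This process therefore purifies the true run.

The second process can be sampled classically. Let $\phi(w)$ be the component of its state with record sequence $w$. This vector and all its one-step continuations $\phi(w,a)$ depend on $z$ only through blocks opened by $w$. The simulator draws the next record $a$ with probability $\|\phi(w,a)\|^2/\|\phi(w)\|^2$, and reads $z_i$ when block $i$ opens. At the end it samples the output from the normalized vector $\phi(w)$. It remains to show that the two final states are close.

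**Balancing degree and reports.** Write $L_i=L_{S_i}$ and set

$$r=1+\frac\gamma4,\qquad s=1-\frac{\lambda^2}2,\qquad \Gamma_i=r^{D_i}s^{L_i}.$$

Consider either process, with state $\xi_t$ just before call $t$. The expectation of $\Gamma_i$ starts at $1$ and is preserved by the unitaries of the algorithm.

The projections $P_a$, $a\ge0$, commute with $\Gamma_i$ and with the calls, so we can treat the components $P_a\xi_t$ separately. For $a\notin S_i$, a call leaves both $\mathcal H_i$ and $L_i$ untouched and does not change the contribution to $\langle\Gamma_i\rangle$. For $a\in S_i$ there are two orthogonal branches. The branch without a report multiplies the contribution by at most $\lambda^2r$, by (6) applied for each value of the earlier records. The branch with a report multiplies it by $\gamma s$. Since

$$\lambda^2r+\gamma s=1-\frac{\lambda^2\gamma}4,$$

summing over the calls gives

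$$\frac{\lambda^2\gamma}4\sum_t\langle\xi_t,P_{S_i}\Gamma_i\xi_t\rangle\le1-\langle\Gamma_i\rangle_{\rm final}\le1-\mathbb E\,s^{L_i}\le\frac{\lambda^2}2\,\mathbb EL_i .$$

Equation (4) holds in both processes, so $\sum_i\mathbb EL_i\le\gamma T$. Therefore

$$\sum_i\sum_t\langle\xi_t,P_{S_i}\Gamma_i\xi_t\rangle\le2T.\tag{8}$$

Let $\Lambda_i=P_{S_i}\,\Pi_{k,i}\,\mathbf 1[L_i<\ell]$. It projects onto queries to live arms of a block that has full degree but is not yet open. The $\Lambda_i$ are mutually orthogonal, so $\Lambda=\sum_i\Lambda_i$ is a projection. From $r\ge e^{\gamma/5}$ and $s\ge e^{-\lambda^2}$ we get

$$P_{S_i}\Gamma_i\ge r^ks^\ell\Lambda_i\ge e^{\gamma k/10}\Lambda_i .$$

Together with (8), this shows that in both processes

$$\sum_t\|\Lambda\xi_t\|^2\le2T\,e^{-\gamma k/10}.\tag{9}$$

**The overlap.** The two isometries have identical report branches, so

$$V^\dagger\widetilde V-\mathrm{Id}=\lambda^2\sum_i\sum_{a\in S_i}P_a\,\mathbf 1[L_i<\ell]\,\big(Z_a^{z_i}Z_a^0-\mathrm{Id}\big).$$

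This operator has norm at most $2\lambda^2$. By (7), it is unchanged when multiplied by $\Lambda$ on either side.

Let $\psi_t$ and $\phi_t$ be the states of the two processes before call $t$. That call changes their inner product by at most $2\lambda^2\|\Lambda\psi_t\|\|\Lambda\phi_t\|$. By Cauchy–Schwarz and (9), the final states satisfy

$$|1-\langle\psi,\phi\rangle|\le4\lambda^2T\,e^{-\gamma k/10}.$$

Their trace distance is $\sqrt{1-|\langle\psi,\phi\rangle|^2}\le\sqrt{2\,|1-\langle\psi,\phi\rangle|}$, which proves the lemma. ∎

## C Proof of Lemma 3

By (4), the expected number of open blocks is at most $\gamma T/\ell=10\lambda^2T/k$. We will also show that for every block

$$\Pr[\text{block }i\text{ opens}]\le\frac{24\alpha}m\,\mathbb EL_{B_i}.\tag{10}$$

Summing (10) gives the second bound $24\alpha\gamma T/m=1296\lambda^2T/(\gamma m)$. Multiplying the two bounds by $k$ and $\gamma m$ respectively and adding them proves the lemma.

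If $m<4\alpha$, then (10) holds because an open block has at least one report. Otherwise set $h=\lfloor m/(4\alpha)\rfloor\ge m/(8\alpha)$. Condition on the inputs to all other blocks, which are independent of block $i$, and omit the index $i$.

Modify the algorithm so that, after the $h$-th report from $B$, it only submits states in the range of $P_0$. Its records have the original law up to that report and are zero afterwards. Let $\xi$ be its final state on the random input, and let $\chi$ be its final state when block $B$ holds the fixed string $u$. The vector $\chi$ does not depend on $S$. Put

$$H_0=\langle\chi,L_B\chi\rangle,\qquad H=\mathbb E\langle\xi,L_B\xi\rangle .$$

Then $H\le\mathbb EL_B$, where the right side refers to the original algorithm.

Each arm is live with probability at most $1/m$, and the two inputs agree outside $S$. With Lemma 1 we get

$$\mathbb E\langle\chi,L_S\chi\rangle\le\frac{H_0}m,\qquad\mathbb E\|\xi-\chi\|^2\le\frac{\alpha H_0}m.\tag{11}$$

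Both states are supported where $L_B\le h$. Thus $\|L_B^{1/2}\chi\|\le\|L_B^{1/2}\xi\|+\sqrt h\,\|\xi-\chi\|$. Averaging and using Jensen's inequality yields

$$\sqrt{H_0}\le\sqrt H+\sqrt{h\alpha H_0/m}\le\sqrt H+\tfrac12\sqrt{H_0},$$

so $H_0\le4H$.

Let $E=\mathbf 1[L_S\ge\ell]$, and note that $\alpha\ell=5.4k/\gamma\ge1$. By Markov's inequality and (11), the modified algorithm opens the block with probability

$$\mathbb E\|E\xi\|^2\le2\,\mathbb E\|E\chi\|^2+2\,\mathbb E\|\xi-\chi\|^2\le\frac{2H_0}{m\ell}+\frac{2\alpha H_0}m\le\frac{16\alpha}m\,\mathbb EL_B .$$

For the original algorithm we add $\Pr[L_B\ge h]\le8\alpha\,\mathbb EL_B/m$. This proves (10). ∎

## D Proofs of Theorem 3 and Corollary 1

Set $k=\lceil10\gamma^{-1}\ln(2N^2)\rceil=O_\eta(\log N)$. The numerical hypothesis of Theorem 2 then holds for every decomposition of $F$ into blocks. Deleting a subtree is a restriction of $F$: fix its leaves to $0$ if its parent is an OR, and to $1$ if its parent is an AND.

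### D.1 Spherically symmetric trees

The *AND-product* of such a tree is the product of the branching numbers of its AND levels. The *OR-product* is defined likewise. Put $q=2k+1$, $J=4q^2$ and $K=J^2$.

**Lemma 4.** *A spherically symmetric tree whose two products are at least $K$ has threshold degree greater than $2k$.*

*Proof.* Go up from the leaves to the first level at which one of the two partial products reaches $J$. By duality, assume it is the OR-product. The AND-product so far is less than $J$, so the AND-product of the higher levels exceeds $J$.

In the lower part keep one child of every AND node, and in the upper part keep one child of every OR node. What remains is an AND of at least $J$ disjoint ORs, each of at least $J$ variables. Minsky and Papert [18] proved that an AND of $q$ disjoint ORs of $4q^2$ variables has threshold degree at least $q$. Restriction does not increase threshold degree. ∎

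*Proof of Theorem 3(a).* Suppose first that one product of the whole tree is less than $K$. Keeping one child at every node of that type leaves an AND or OR of more than $N/K$ variables. The claim follows from (5) and $R(F)\le N$.

Otherwise, go up to the first level at which both partial products are at least $K$. By duality, assume it is an AND level. Strictly below it, the OR-product is at least $K$ and the AND-product is some $A<K$. Each node on this level has at least $t=\lceil K/A\rceil$ children. Partition these children into groups with sizes in $[t,2t)$, and let the $g_i$ be the ANDs of the groups.

This writes $F=f(g_1,\ldots,g_n)$. Each $g_i$ is a spherically symmetric tree with AND-product in $[K,4K)$ and OR-product at least $K$. Its number of leaves lies in $[M_0,2M_0)$ for a common $M_0$. Reading whole blocks shows that $R(F)\le2M_0R(f)$.

We next show that $g_i$ is hiding. Lower the branching numbers of its OR levels, one unit at a time, until the OR-product lies in $[K,2K)$. This is possible because a step at most halves the product. At each OR node keep a uniformly random set of children of the new size. Let $S$ be the set of remaining leaves, and let $u$ be the all-zero string.

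Fixing the leaves outside $S$ to zero leaves exactly the reduced tree, which has threshold degree greater than $2k$ by Lemma 4. Also $|S|<8K^2$, and all leaves are equally likely to lie in $S$. Hence $g_i$ is $(k,m)$-hiding with $m=\max\{1,M_0/(8K^2)\}$. Theorem 2 gives

$$Q_\Delta(F)\ge\frac{c\gamma M_0R(f)}{8K^2\Delta^2}\ge\frac{c\gamma R(F)}{16K^2\Delta^2},$$

and $K^2=O_\eta(\log^8N)$. ∎

### D.2 Bounded branching and iterated functions

We use the inequality $\deg_\pm(g\circ g')\ge\deg_\pm(g)\deg_\pm(g')$ for block composition [19]. The function $\mathrm{OR}_2\circ\mathrm{AND}_2$ has threshold degree at least two, because the uniform distributions on $\{1100,0011\}$ and $\{1010,0101\}$ have equal first moments. The same holds for its dual. Let $t$ be the least integer with $2^t>2k$.

*Proof of Theorem 3(b).* Every subtree of height $2t$ restricts to a complete binary tree of that height. It therefore has threshold degree at least $2^t$ and is $(k,1)$-hiding. Its size is at most $M=b^{2t}\le(4k)^{2\log b}$. Take these subtrees as blocks, and combine Theorem 2 with $R(F)\le MR(f)$. If the depth is less than $2t$, then $N\le M$, and (5) with $n=1$ suffices. ∎

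*Proof of Corollary 1.* If $\deg_\pm(h^{\circ j})\ge2$, then $h^{\circ jt}$ is $(k,1)$-hiding and has $k^{O(1)}$ variables. The preceding argument gives the lower bound, and (1) gives the upper bound. For the majority of three bits, $h^{\circ2}$ restricts to $\mathrm{OR}_2\circ\mathrm{AND}_2$. ∎

### D.3 Trees of arbitrary shape

*Proof of Theorem 3(c).* Insert nodes with one child so that all leaves have depth $d$. Let $e=(e_1,\ldots,e_j)$ be a sequence of non-negative integers with sum $|e|$. A node of height $j$ *contains* $e$ if, by deleting subtrees below it, we can arrange that every remaining node of height $i\le j$ in its subtree has $2^{e_i}$ children. Let $w(v)$ be the sum of $2^{|e|}$ over all $e$ contained in $v$.

We claim that $w(v)$ is at least the number of leaves below $v$. A leaf contains the empty sequence and has $w=1$. If $n_e\ge1$ children of $v$ contain $e$, then $v$ contains $(e,i)$ whenever $2^i\le n_e$, and these powers of two sum to at least $n_e$. Hence

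$$w(v)\ge\sum_en_e2^{|e|}=\sum_{v'\text{ child of }v}w(v'),$$

and the claim follows by induction.

Every sequence contained in the root has $|e|\le\log N$, so there are at most $\binom{\lfloor\log N\rfloor+d}d$ of them. Thus $F$ restricts to a spherically symmetric tree $F'$ of depth $d$ with

$$N'\ge N\Big/\binom{\lfloor\log N\rfloor+d}d$$

leaves. Apply part (a) and the bound $R(F')\ge N'/2^{O(d)}$ from Theorem 1. If $N'=1$, use (5) instead. For $d=o(\log N)$ the binomial coefficient is $N^{o(1)}$. ∎

## E Proof of Corollary 2

Suppose that each reward vector may be used twice. Query an odd number $j$ of them into ancillas, add their majority to the answer qubit, and query them again to clear the ancillas. This implements the channel (2) with $\lambda$ replaced by $1-2\delta$, where $\delta\le e^{-2j\Delta^2}$ is the error probability of the majority. By (2), this channel is within $8\delta$ of the noiseless oracle in diamond norm. Hence $q$ noiseless queries can be simulated to small constant error with $O(q\Delta^{-2}\log(2q))$ calls.

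For every $\varepsilon>0$, Bansal and Sinha [25] give partial functions on $n$ bits with $Q(f)=O(1)$ and $R(f)=\Omega(n^{1-\varepsilon/2})$. Compose $f$ with the parity of $2k+1$ bits, where $k$ is a sufficiently large multiple of $\log n$. The resulting function has $N=O(n\log n)$ bits and $Q(F)=O(\log n)$. Theorem 2 gives the lower bound, and the simulation above gives the upper bound. ∎

## F Proof of Proposition 1

A dephasing oracle of rate $p$ simulates any larger rate by additional measurements. It therefore suffices to simulate rate $p$ with a reporting algorithm.

An *attempt* is a call of $V_x$ followed, if there is no report, by the measurement with operators $\lambda P_0+(\mathrm{Id}-P_0)$ and $\sqrt\gamma P_0$. The first outcome is a success and has overall operator $\lambda O_x$. All other outcomes, including reports, have operators $\sqrt\gamma P_a$ with $a\ge0$.

To simulate one query, make an attempt on the index register and a fresh qubit in state $|0\rangle$. Add this qubit to the answer register, and erase it with a second attempt. Both attempts succeed with probability $\lambda^4=1-p$, independently of the state, and then $O_x$ has been applied.

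On a failure, measure the index, obtaining $a$. The fresh qubit is then in state $|+\rangle$ or $|-\rangle$ and can be discarded. If the addition has not yet been made, learn $x_a$ by repeated attempts on fresh qubits and add it. The effect is exactly a measurement of the index together with $O_x$.

The expected cost per query is at most $2+\lambda^{-2}\le4$ calls. After amplifying the success probability, Markov's inequality lets us impose a worst-case bound at a constant-factor cost. ∎

## G Proof of Proposition 2

We first show that, for fixed $\Delta$, any function with $Q(f)=O(1)$ has $Q_\Delta(f)=O(1)$. This is an instance of probabilistic error cancellation [27].

After a call of $\mathcal E_x$, flip the answer qubit with probability $(1-\lambda)/2$. By (2), the result is

$$\mathcal E'_x(\rho)=\lambda^2O_x\rho O_x+\gamma\mathcal M(\rho),\qquad\mathcal M(\rho)=\sum_{a\ge0}P_a\rho P_a .$$

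So the noiseless oracle equals $\lambda^{-2}(\mathcal E'_x-\gamma\mathcal M)$. The acceptance probability of a $q$-query algorithm is then a linear combination of $2^q$ acceptance probabilities of algorithms using $\mathcal E_x$, with coefficients bounded by $\lambda^{-2q}$ in absolute value. For constant $q$ it can be estimated to constant accuracy with $O(1)$ calls.

For each fixed $j\ge2$, [26] constructs total functions $F$ with

$$R(F)=\Omega(n^{2-1/j}/\log^2n),\qquad Q(F)=\tilde O(\sqrt n).$$

The input has polynomial length and consists of $n$ columns. Column $i$ holds:

- a string $Y_i\in\{0,1\}^n$;
- $O(\log n)$ instances, each of length $O(n)$, of a partial function with constant quantum query complexity;
- a table of cells of $\tilde O(n)$ bits each, indexed by the possible answers to these instances.

Each cell contains a pointer into every other string $Y_{i'}$ and claimed evaluation transcripts for the instances. Column $i$ *wins* if $Y_i$ is all ones, its instances satisfy their promise, and the cell indexed by their answers has correct transcripts and points only to zeros. The function $F$ asks whether some column wins.

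With the one-time oracle, we read individual bits by majority voting and proceed in three steps.

1. For every column, estimate the answers to its instances with $O(\log^2n)$ calls. With high probability this selects the correct cell of a winning column.
2. Pass through the columns, keeping a candidate $i$, initially the first column. On meeting $i'$, follow the pointer into $Y_{i'}$ from the selected cell of $i$. Keep $i$ if it points to a zero, and otherwise replace $i$ by $i'$.
3. Decide whether the last candidate wins, by reading its string, its instances, the cell they index and the $n-1$ bits pointed to.

A winning column becomes the candidate when it is met, since its string contains no zero, and it is never replaced. The algorithm is therefore correct with high probability on every input. It makes $\tilde O(n)$ calls, which gives the first claim for large $j$.

For the second claim, compose $F$ with a parity of length a sufficiently large multiple of $\log n$. The result is total and has noiseless quantum complexity $\tilde O(\sqrt n)$. By Theorem 2 it needs $\Omega(R(F))$ one-time calls. Taking $j$ large completes the proof. ∎
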